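# Minimax Transfer Learning under Concept Drift via $\ell_1$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression models are often refitted on a stream of datasets while the true coefficients drift. Takada and Fujisawa designed Transfer Lasso for this purpose, but their estimation error bound covers a single update and never falls below order $s\log p/n$. We improve it to a bound for any number $T$ of updates. Each of our estimates is a Transfer Lasso solution, with a learned initial estimate and a data-driven balance between the two penalties. At every step, the sum in the original bound is replaced by a minimum. Over all steps, the total squared error satisfies an oracle inequality that charges for the drift of individual coefficients and has no term $s\log p/n$ per step. It holds for fixed designs that vary over time, under a lower restricted eigenvalue condition, with no bound on the coefficients. Consequently, one procedure attains the minimax rate, including the logarithm, for every $q$-variation budget with $0\le q\le1$, and for $1<q\le2$ if sparse eigenvalues are also bounded above. We also prove that passing the previous estimate to Transfer Lasso loses a factor of $T$, up to logarithms, for every deterministic tuning sequence.

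## 1 Introduction

When data arrive in batches from a changing environment, some regression coefficients stay fixed, some move slowly, and some jump. A good estimator should keep a long memory for the first kind and a short one for the last.

Takada and Fujisawa [10] proposed to update an initial estimate $\tilde\beta$ by Transfer Lasso, which minimizes
$$
\frac1{2n}\|y-X\beta\|_2^2+\lambda_n\big(\alpha\|\beta\|_1+(1-\alpha)\|\beta-\tilde\beta\|_1\big).
$$
Let the true parameter $\beta^*$ be $s$-sparse and let $\Delta=\tilde\beta-\beta^*$. Under an eigenvalue condition that depends on $\Delta$, their main theorem gives
$$
\|\hat\beta-\beta^*\|_2^2\lesssim\frac{(\alpha+c)^2\lambda_n^2s}{\phi^2}+\frac{(1-\alpha)\lambda_n\|\Delta\|_1}{\phi},\qquad c\lambda_n\gtrsim\sigma\sqrt{\frac{\log p}{n}}.\tag{1}
$$
Sharper rates are now known for a single transfer [2, 9]. However, the method is meant to be applied repeatedly, and over $T$ updates (1) gives no better than $Ts\sigma^2\log p/n$. Ordinary Lasso achieves this without transferring anything.

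In this paper, we determine how small the error of repeated transfer can be, and we attain it with Transfer Lasso. We carry forward one distribution per feature, whose mean serves as the initial estimate. We then set $\alpha$ by a scalar equation that keeps the solution close to sparse.

We obtain three results. First, we prove an error bound that improves (1) at each step and controls the total error by an oracle inequality. For total $\ell_1$ drift $V$ and constant $\phi$, it gives
$$
\sum_{t=1}^T\|\hat\beta_t-\beta_t^*\|_2^2\lesssim\min\big\{sT\rho^2,\ (sT)^{1/3}V^{2/3}\rho^{4/3},\ V\rho\sqrt T\big\}+\rho^2,\qquad\rho^2\asymp\frac{\sigma^2\log(pT)}n,
$$
without knowledge of $V$. Second, we prove a matching lower bound, which applies even to estimators that see all batches in advance. Third, we show that the recursion used in [10] cannot reach these rates in general, so a sharper analysis of one update would not have sufficed.

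Section 2 describes the method and reviews related work. Section 3 states the theoretical results, and Section 4 concludes. Auxiliary results and all proofs are in the appendices.

## 2 Methods

### 2.1 Transfer Lasso with a Learned Initial Estimate

At steps $t=1,\dots,T$ we observe
$$
y_t=X_t\beta_t^*+\varepsilon_t,\qquad X_t\in\mathbb R^{n\times p},\qquad\|\beta_t^*\|_0\le s,
$$
where $s\ge1$. The designs, the parameters and an initial estimate $\tilde\beta\in\mathbb R^p$ are fixed. We write $\Sigma_t=X_t^\top X_t/n$ and $\beta_0^*=\hat\beta_0=\tilde\beta$. The setting of [10] is $T=1$.

Let $\sigma$ and $\phi$ be the constants in Assumptions 1 and 2 below, and let $0<\delta<1$. Set
$$
L=\log\frac{2pT}\delta,\quad\nu=\frac{\pi\sigma}{\sqrt n},\quad\lambda=\nu\sqrt{2L},\quad\rho=\frac{24\lambda}\phi,\quad\kappa=\frac\phi{16},\quad\tau=\frac{\nu^2}{2\kappa},\quad\theta=e^{-2L}.
$$

For each feature $j$, we maintain a probability distribution $P_{tj}$ on the grid $\mathcal G_j=\tilde\beta_j+(\rho/\sqrt T)\mathbb Z$. We start from the point mass $P_{0j}$ at $\tilde\beta_j$. The candidate values at step $t$ are
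$$
W_{1j}=\{\tilde\beta_j\},\qquad W_{tj}=\{b\in\mathcal G_j:|b-\hat\beta_{t-1,j}|\le\rho\}\quad(t\ge2),
$$
so that $1\le|W_{tj}|\le3T$. A candidate $b\in W_{tj}$ has weight
$$
w_{tj}(b)=\big(P_{t-1,j}(b)+\theta\big)\exp\big(-\kappa(b-\hat\beta_{t-1,j})^2/\tau\big).
$$
For distributions $P=(P_j)_j$ on the sets $W_{tj}$, let $m(P)\in\mathbb R^p$ be the vector of their means. We take $(\hat\beta_t,P_t)$ to minimize
$$
\frac1{2n}\|y_t-X_t\beta\|_2^2+\mu_t\|\beta\|_1+\lambda\|\beta-m(P)\|_1+\tau\sum_j\sum_{b\in W_{tj}}P_j(b)\log\frac{P_j(b)}{w_{tj}(b)}\tag{2}
$$
over $(\beta,P)$. The number $\mu_t\ge0$ and the minimizer are chosen to satisfy the *balance equation*
$$
\mu_t=\frac\phi sD(\hat\beta_t),\qquad D(\beta):=\min_{|J|\le s}\|\beta_{J^c}\|_1.\tag{3}
$$
A solution always exists (Lemma 5), and any measurable choice may be used.

Put $\tilde\beta_t=m(P_t)$. Then $\hat\beta_t$ is a Transfer Lasso estimate with initial estimate $\tilde\beta_t$, $\lambda_n=\lambda+\mu_t$ and $\alpha=\mu_t/(\lambda+\mu_t)$. Since $\tilde\beta_1=\tilde\beta$, the first step is exactly the estimator of [10] with data-driven tuning.

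The constant $\theta$ allows each feature to abandon its past separately. The balance equation applies shrinkage toward zero only to the extent that the estimate fails to be sparse. A fixed positive $\alpha$ would instead bias the active coefficients at every step.

### 2.2 Algorithm and Penalty Function

For fixed $\mu_t$, problem (2) is jointly convex. Minimizing over $P$ replaces its last two terms by $\sum_j\Psi_{tj}(\beta_j)$, where
$$
\Psi_{tj}(x)=\max_{|u|\le\lambda}\{ux-\Lambda_{tj}(u)\},\qquad\Lambda_{tj}(u)=\tau\log\sum_{b\in W_{tj}}w_{tj}(b)e^{ub/\tau}.\tag{4}
$$
The function $\Psi_{tj}$ is convex and $\lambda$-Lipschitz. It equals $\lambda|x-\tilde\beta_j|$ plus a constant when $t=1$. At later steps, its corner is rounded according to the uncertainty about feature $j$.

The penalty is separable, so coordinate descent applies. Equation (3) adds a one-dimensional search over $\mu_t$. The procedure stores $O(p\sqrt T)$ numbers and no past data. We analyze exact solutions.

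### 2.3 Related Work

Our results connect transfer learning, concept drift and online learning.

In transfer learning, Bastani [2] analyzed an $\ell_1$ penalty on the difference from a source estimate. For Gaussian designs and contrasts of $\ell_1$ norm at most $h$, Li, Cai and Li [9] gave the minimax rate. It consists of a pooled estimation term plus $\min\{s\log p/n,\ h\sqrt{\log p/n},\ h^2\}$. Our bound for a single step has this form, and we do not claim that rate as new. Takada and Fujisawa [11] later studied the asymptotic distribution of Transfer Lasso in fixed dimension.

Under concept drift, Guo, Li and Xue [6] fit a predictor to the whole history and correct it on the current batch. This helps when the pooled parameter remains close to the current one. Zhan and Vaswani [14] proved time-invariant error bounds for sparse signals with slowly changing supports. Our method needs neither property and adapts the length of its memory feature by feature.

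In online learning, the closest result is that of Baby and Wang [1]. For strongly convex losses with bounded gradients on a bounded domain, they obtain dynamic regret $\tilde O(p^{1/3}T^{1/3}V^{2/3}\vee p)$ by running one learner per coordinate. Strong convexity fails in our problem when $n<p$. For estimation error, we replace $p$ by $s$, remove boundedness, and obtain the correct logarithm. To our knowledge, this rate was not previously available under a restricted eigenvalue condition.

We borrow several ideas. The reduction to single coordinates follows [1], and adding $\theta$ to the weights is a form of fixed share [7]. Zhang, Zhao and Sugiyama [15] compare fixed share with distributions around a drifting path. Combining an entropy penalty with a quadratic term resembles $Q$-aggregation [5], and randomly shifted grids are used to limit switching in [8].

## 3 Theoretical Properties

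We first bound the estimation error and derive convergence rates. We then show that these rates are optimal. Finally, we examine the recursion that passes on only the previous estimate.

### 3.1 Estimation Error

We use two assumptions and one definition.

**Assumption 1 (Sub-Gaussian).** The noise variables $\varepsilon_{ti}$ are independent, and $\mathrm E\exp(u\varepsilon_{ti})\le\exp(\sigma^2u^2/2)$ for all $u\in\mathbb R$.

**Assumption 2 (Restricted Eigenvalue).** There is $\phi>0$ such that every $\Sigma_t$ has diagonal entries at most one and satisfies
$$
v^\top\Sigma_tv\ge\phi\|v\|_2^2\quad\text{whenever}\quad\|v\|_1\le4\sqrt s\,\|v\|_2.
$$

This is a standard condition for Lasso [3], and it implies $\phi\le1$. Unlike the condition in [10], it does not involve the initial estimate. It is not implied by that condition. The matrices $\Sigma_t$ need not resemble one another.

**Definition 1 (Comparator).** A comparator is a square-integrable random sequence $B=(B_0,\dots,B_T)$ in $\mathbb R^p$, independent of the data, with $B_0=\tilde\beta$. Its number of changes is $K(B)=\sum_{t=1}^T\|B_t-B_{t-1}\|_0$. It is *unbiased* if $\mathrm E_BB_t=\beta_t^*$ for all $t$.

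Let $\Delta_t=\tilde\beta_t-\beta_t^*$ and $\|u\|_{(t)}^2=u^\top\Sigma_tu+\phi\|u\|_1^2/s$.

**Theorem 1 (Estimation Error).** *Under Assumptions 1 and 2, the following hold for every $\tilde\beta$.*

*(i) With probability at least $1-\delta$, for all $t\le T$,*
$$
\|\hat\beta_t-\beta_t^*\|_2^2\le\min\Big\{\frac{54s\lambda^2}{\phi^2},\ \frac{3\lambda\|\Delta_t\|_1}\phi,\ \frac{6\|\Delta_t\|_1^2}\phi\Big\}.
$$

*(ii) For every comparator $B$, with probability at least $1-\delta$,*
$$
\sum_{t=1}^T\|\hat\beta_t-\beta_t^*\|_2^2\le\mathrm E_B\Big[\sum_{t=1}^T\|B_t-\beta_t^*\|_2^2+\rho^2K(B)\Big]+\frac{13}\phi\sum_{t=1}^T\|\mathrm E_BB_t-\beta_t^*\|_{(t)}^2+\rho^2.
$$

For $T=1$, part (i) replaces the sum in (1) by a minimum, up to constants. The error vanishes with $\Delta$ and never exceeds the Lasso rate, with the same tuning rule in both cases.

Part (ii) is the main improvement. Take $\tilde\beta=0$ and $B=\beta^*$. In a stationary environment, the average error per step is at most $(s+1)\rho^2/T$. In the gradual drift scenario of [10], where one active feature is replaced at each step, it is at most $(2+s/T)\rho^2$. The bound (1) is at least of order $s\sigma^2\log p/n$ per step in both cases.

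Random comparators cover drift in which all active coefficients move at every step. For unbiased ones, the term containing $\Sigma_t$ vanishes, so no upper eigenvalue bound is needed.

To state rates, define for $0\le q\le2$ the $q$-variation
$$
V_q(\beta^*)=\sum_{j=1}^p\ \max_{0\le t_0<\dots<t_k\le T}\ \sum_{i=1}^k|\beta^*_{t_i,j}-\beta^*_{t_{i-1},j}|^q,
$$
where the maximum is also over $k$ and $0^0=0$. For $q\le1$, it equals $\sum_{t,j}|\beta_{tj}^*-\beta_{t-1,j}^*|^q$. Values $q>1$ allow rougher paths. For $V>0$, let
$$
R_q(\rho)=\min\Big\{sT\rho^2,\ (sT)^{\frac q{2+q}}(\rho^2V)^{\frac2{2+q}},\ V\rho^{2-q}T^{q/2}\Big\}.
$$

**Theorem 2 (Convergence Rate).** *Let Assumptions 1 and 2 hold, with $\|\tilde\beta\|_0\le s$ and $V_q(\beta^*)\le V$. If $0\le q\le1$, then with probability at least $1-\delta$,*
$$
\sum_{t=1}^T\|\hat\beta_t-\beta_t^*\|_2^2\le2R_q(\rho)+\rho^2.
$$
*If $1<q\le2$ and $u^\top\Sigma_tu\le\phi_+\|u\|_2^2$ for all $t$ and all $2s$-sparse $u$, the same holds with the factor $2$ replaced by $321\phi_+/\phi$.*

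The procedure uses neither $q$ nor $V$. The first term in $R_q$ is the cost of refitting from scratch, and the other two quantify the gain from transfer.

### 3.2 Minimax Lower Bound

The next theorem applies to every normalized design.

**Theorem 3 (Lower Bound).** *Let the noise be i.i.d. $N(0,\sigma^2)$, and let every $\Sigma_t$ have diagonal entries at most one. Let $0\le q\le2$, $p\ge16s$ and $\|\tilde\beta\|_0\le s/2$. Put $\rho_0^2=\sigma^2\log(p/s)/(4n)$, and assume $R_q(\rho_0)\ge2\rho_0^2$. For any estimates $\check\beta_1,\dots,\check\beta_T$ computed from all $T$ batches, there is a sequence of $s$-sparse parameters with $V_q(\beta^*)\le V$ such that, with probability at least $1/7$,*
$$
\sum_{t=1}^T\|\check\beta_t-\beta_t^*\|_2^2\ge\frac{R_q(\rho_0)}{128}.
$$

Fix $\delta$ and the eigenvalue constants, and suppose $s\le p^{1-a}$ and $T\le p^{a'}$ for constants $a,a'>0$. Then $\rho\asymp\rho_0$, and Theorems 2 and 3 match up to a constant factor. The condition on $R_q(\rho_0)$ excludes only cases in which the upper bound for all $T$ steps together is already $O(\rho^2)$.

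### 3.3 Transfer Lasso as a Plug-In Recursion

The sequential experiments in [10] use the previous estimate as the next initial estimate:
$$
\bar\beta_t=\operatorname*{argmin}_\beta\Big\{\frac1{2n}\|y_t-X_t\beta\|_2^2+\bar\mu_t\|\beta\|_1+\bar\lambda_t\|\beta-\bar\beta_{t-1}\|_1\Big\},\qquad\bar\beta_0=0.
$$

**Theorem 4 (Limit of the Plug-In Recursion).** *Let $\Sigma_t=I$, and let the noise be i.i.d. $N(0,\sigma^2)$. Suppose that $\beta_1^*=\dots=\beta_T^*$ has $s$ nonzero entries, each at least $\sigma/\sqrt n$ in absolute value. For any deterministic $\bar\mu_t,\bar\lambda_t\ge0$, with probability at least $1/3$,*
$$
\sum_{t=1}^T\|\bar\beta_t-\beta_t^*\|_2^2\ge\frac{sT\sigma^2}{64n(2+\sqrt{2\log T})^2}.
$$

The tuning may depend on the true parameter. On the same problem, Theorem 1 gives total error at most $(s+1)\rho^2$, which is smaller by a factor of $T$ up to logarithms.

## 4 Conclusion

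We improved the estimation error bound for Transfer Lasso and extended it to repeated transfer, where it gives adaptive minimax rates. The tuning requires $\sigma$, $T$ and a valid pair $(s,\phi)$. The optimality concerns the total error over the steps. The constants are conservative, and we have not evaluated the method empirically.

## Broader Impact

This work is theoretical, and we foresee no direct societal consequences.

## References

[1] D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. *AISTATS*, 2022. arXiv:2201.08905.

[2] H. Bastani. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67, 2021.

[3] P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Statist.*, 46, 2018.

[4] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163, 1999.

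[5] D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.*, 40, 2012.

[6] J. Guo, R. Li and L. Xue. Score-preserving continual Lasso under task shift. arXiv:2610.32708, 2026.

[7] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[8] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 71, 2005.

[9] S. Li, T. T. Cai and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B*, 84, 2022.

[10] M. Takada and H. Fujisawa. Transfer learning via $\ell_1$ regularization. *NeurIPS*, 2020. arXiv:2006.14845.

[11] M. Takada and H. Fujisawa. Adaptive Lasso, Transfer Lasso, and beyond: An asymptotic perspective. arXiv:2308.15838, 2023.

[12] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

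[13] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 24, 1996.

[14] J. Zhan and N. Vaswani. Time invariant error bounds for modified-CS based sparse signal sequence recovery. arXiv:1305.0842, 2013.

[15] Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. arXiv:2506.10616, 2025.

## A Additional Theoretical Properties

### A.1 Balance Equation

**Lemma 5 (Existence).** *At every step, there are $\mu_t\ge0$ and a minimizer of (2) that satisfy (3).*

The next lemma shows that the balance equation supplies curvature in every direction, although $\Sigma_t$ may be singular.

**Lemma 6 (Curvature).** *Let Assumption 2 hold. For any $\beta\in\mathbb R^p$ and $z\in\partial\|\beta\|_1$, put*
$$
v=\beta-\beta_t^*,\qquad g=\Sigma_tv+\frac\phi sD(\beta)z,\qquad Q=\langle g,v\rangle.
$$
*Then, for all $u\in\mathbb R^p$,*
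$$
v^\top\Sigma_tv\le2Q,\qquad\phi\|v\|_2^2\le\tfrac43Q,\qquad\phi\|v\|_1^2\le10sQ,\qquad\langle g,u\rangle^2\le2Q\|u\|_{(t)}^2.
$$

### A.2 Noise Comparison

The entries of $X_t^\top\varepsilon_t$ may be strongly dependent. The following lemma reduces a deviation bound to an expectation, which we can compute feature by feature. Its Gaussian step is a form of Vitale's inequality [13].

**Lemma 7 (Noise Comparison).** *Let $\varepsilon\in\mathbb R^n$ satisfy Assumption 1, and let $G\sim N(0,I_n)$ and $X\in\mathbb R^{n\times p}$. Let $c:\mathbb R^p\to\mathbb R$ satisfy $c(u)\ge a\|u\|_2^2-a'$ for some $a>0$ and $a'\in\mathbb R$. Define*
$$
N(\varepsilon)=\sup_u\Big\{\frac{\langle\varepsilon,Xu\rangle}n-c(u)-\frac{\|Xu\|_2^2}{32n}\Big\},\qquad H=\mathrm E\sup_u\Big\{\frac{\langle\pi\sigma G,Xu\rangle}n-c(u)\Big\}.
$$
*Then $\mathrm E\exp\big(N(\varepsilon)/(16\nu^2)\big)\le\exp\big(H/(16\nu^2)\big)$.*

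## B Proofs

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. We use the standard facts that the hazard rate $\varphi/\bar\Phi$ has derivative in $(0,1)$ and is less than one at zero.

### B.1 Proof of Theorem 1

Put $v_t=\hat\beta_t-\beta_t^*$ and $\xi_t=X_t^\top\varepsilon_t/n$. The optimality conditions of (2) give vectors $z_t\in\partial\|\hat\beta_t\|_1$ and $r_t$ such that
$$
\xi_t-r_t=\Sigma_tv_t+\mu_tz_t,\qquad\|r_t\|_\infty\le\lambda,\qquad\langle r_t,\hat\beta_t-\tilde\beta_t\rangle=\lambda\|\hat\beta_t-\tilde\beta_t\|_1,\tag{5}
$$
$$
P_{tj}(b)=w_{tj}(b)\exp\big((r_{tj}b-\Lambda_{tj}(r_{tj}))/\tau\big),\qquad b\in W_{tj}.\tag{6}
$$
By (3), Lemma 6 applies with $g=\xi_t-r_t$ and $Q_t:=\langle\xi_t-r_t,v_t\rangle$.

**Part (i).** By a union bound, $\max_t\|\xi_t\|_\infty\le\lambda$ with probability at least $1-2pTe^{-L}=1-\delta$. On this event,
$$
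Q_t\le2\lambda\|v_t\|_1\le2\lambda\sqrt{10sQ_t/\phi},
$$
so $Q_t\le40s\lambda^2/\phi$. Moreover, (5) gives $\langle\xi_t-r_t,\hat\beta_t-\tilde\beta_t\rangle\le0$, and hence
$$
Q_t\le\langle\xi_t-r_t,\Delta_t\rangle\le\min\big\{2\lambda\|\Delta_t\|_1,\ \sqrt{2Q_t}\,\|\Delta_t\|_{(t)}\big\}.
$$
The entries of $\Sigma_t$ are at most one in absolute value, so $\|\Delta_t\|_{(t)}^2\le2\|\Delta_t\|_1^2$ and $Q_t\le4\|\Delta_t\|_1^2$. Part (i) follows from $\|v_t\|_2^2\le4Q_t/(3\phi)$.

**Part (ii).** Until Step 4, assume that $B_{tj}\in\mathcal G_j$ for all $t$ and $j$.

*Step 1: a deterministic inequality for one feature.* Fix $j$, drop it from the notation, and write $x_t=\hat\beta_{tj}$. For $b\in\mathcal G$, define the potential
$$
U_t(b)=-\tau\log(P_t(b)+\theta).
$$
Its values lie in an interval of length $\Gamma=\tau\log(1+1/\theta)$, whose left endpoint is $U_0(B_0)$. Since $L\ge\log2$, we have $\Gamma\le3\tau L=3\lambda^2/(4\kappa)$. Since $\kappa\rho^2=9\lambda^2/(4\kappa)$, it follows that
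$$
\Gamma+\lambda^2/\kappa\le\kappa\rho^2.\tag{7}
$$
Define
$$
\psi_t(x,b)=\kappa(x-b)^2+\begin{cases}\Psi_t(x),&b\in W_t,\\ \lambda^2/\kappa-\lambda|x-b|,&b\notin W_t,\end{cases}
\qquad
\ell_t(b)=\begin{cases}\kappa(b-x_{t-1})^2,&b\in W_t,\\ \kappa\rho^2,&b\notin W_t.\end{cases}
$$
We claim that, for all $b\in\mathcal G$,
$$
r_t(b-x_t)+\psi_t(x_t,b)\le U_{t-1}(b)-U_t(b)+\kappa(x_t-b)^2+\ell_t(b).\tag{8}
$$

For $b\notin W_t$, this follows from $|r_t|\le\lambda$, $U_{t-1}(b)-U_t(b)\ge-\Gamma$ and (7).

Now let $b\in W_t$. By (6), the concave function $u\mapsto ux_t-\Lambda_t(u)$ has derivative $x_t-\tilde\beta_t$ at $r_t$. By (5), either this derivative is zero or $r_t=\lambda\operatorname{sgn}(x_t-\tilde\beta_t)$. Thus $r_t$ attains the maximum defining $\Psi_t(x_t)$. Using (6) and the definition of $w_t$,
$$
r_t(b-x_t)+\Psi_t(x_t)=\tau\log\frac{P_t(b)}{w_t(b)}\le U_{t-1}(b)-U_t(b)+\kappa(b-x_{t-1})^2.
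$$
This proves (8).

We sum (8) over $t$ with $b=B_t$. The potentials contribute
$$
U_0(B_0)-U_T(B_T)+\sum_t\big(U_{t-1}(B_t)-U_{t-1}(B_{t-1})\big)\le\Gamma\,\#\{t:B_t\ne B_{t-1}\}.
$$
We always have $\ell_t(B_t)\le\kappa\rho^2$. If $B_t=B_{t-1}$, we also have $\ell_t(B_t)\le\kappa(B_{t-1}-x_{t-1})^2$. For $t\ge2$ this follows from the definition of $W_t$, and for $t=1$ both sides are zero. Summing over features and using $\Gamma\le\kappa\rho^2$, we obtain
$$
\sum_t\Big(\langle r_t,B_t-\hat\beta_t\rangle+\sum_j\psi_{tj}(\hat\beta_{tj},B_{tj})\Big)\le2\kappa\sum_t\|\hat\beta_t-B_t\|_2^2+2\kappa\rho^2K(B).\tag{9}
$$

*Step 2: the noise.* Condition on the batches before $t$, which determine $\psi_{tj}$. Let $Z$ be a centered normal variable with variance at most $\nu^2$. We show that, for every $b\in\mathcal G_j$,
$$
\mathrm E\sup_x\{Z(x-b)-\psi_{tj}(x,b)\}\le\frac{2\tau}{pT}.\tag{10}
$$

If $b\notin W_{tj}$, the supremum equals $(|Z|+\lambda)^2/(4\kappa)-\lambda^2/\kappa$. Its expectation is nonpositive because $\nu\le\lambda$.

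If $b\in W_{tj}$, let $\bar Z$ be $Z$ clipped to $[-\lambda,\lambda]$. Taking $u=\bar Z$ in (4) bounds the supremum by
$$
\frac{(|Z|-\lambda)_+^2}{4\kappa}+\Lambda_{tj}(\bar Z)-\bar Zb.
$$
For $u\ge0$, we have $\mathrm P(|Z|>\lambda+u)\le2e^{-L}e^{-u^2/(2\nu^2)}$. Hence the first term has expectation at most $\nu^2e^{-L}/\kappa\le\tau/(pT)$.

The variable $\bar Z$ is symmetric, so $\mathrm E\bar Z=0$ and $\mathrm Ee^{u\bar Z}=\mathrm E\cosh(u\bar Z)\le e^{u^2\nu^2/2}$. Write $x'=\hat\beta_{t-1,j}$. Jensen's inequality and $\kappa/\tau=\nu^2/(2\tau^2)$ give
$$
\begin{aligned}
\mathrm E[\Lambda_{tj}(\bar Z)-\bar Zb]&=\mathrm E[\Lambda_{tj}(\bar Z)-\bar Zx']\le\tau\log\sum_{b'\in W_{tj}}w_{tj}(b')e^{\kappa(b'-x')^2/\tau}\\
&\le\tau\log(1+3T\theta)\le\frac\tau{pT}.
\end{aligned}
$$
This proves (10).

Put $b_t=\mathrm E_BB_t$ and $c_t(u)=\sum_j\mathrm E_B\psi_{tj}(b_{tj}+u_j,B_{tj})$. The growth condition of Lemma 7 holds because $\psi_{tj}(x,b)-\kappa(x-b)^2/2$ is bounded below. Let $N_t$ and $H_t$ be the quantities in that lemma for $X_t$ and $c_t$.

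Each $Z_j=\pi\sigma(X_t^\top G)_j/n$ has variance at most $\nu^2$. The supremum defining $H_t$ separates over features, so (10) gives
$$
H_t=\sum_j\mathrm E\sup_x\mathrm E_B\{Z_j(x-B_{tj})-\psi_{tj}(x,B_{tj})\}\le\frac{2\tau}T,
$$
where we moved $\mathrm E_B$ outside the supremum. Apply Lemma 7 conditionally at each step, and then apply Markov's inequality. With probability at least $1-\delta$,
$$
\sum_tN_t(\varepsilon_t)\le2\tau+16\nu^2\log(1/\delta)\le\frac{24\lambda^2}\phi.\tag{11}
$$

*Step 3: combining the bounds.* Put $e_t=b_t-\beta_t^*$. Then
$$
Q_t=\langle\xi_t,\hat\beta_t-b_t\rangle+\mathrm E_B\langle r_t,B_t-\hat\beta_t\rangle+\langle\xi_t-r_t,e_t\rangle.
$$
Since $\hat\beta_t-b_t=v_t-e_t$, the definition of $N_t$ and Lemma 6 give
$$
\langle\xi_t,\hat\beta_t-b_t\rangle\le N_t(\varepsilon_t)+c_t(\hat\beta_t-b_t)+\tfrac18Q_t+\tfrac1{16}\|e_t\|_{(t)}^2.
$$
Lemma 6 also gives
$$
\langle\xi_t-r_t,e_t\rangle\le\tfrac18Q_t+4\|e_t\|_{(t)}^2,\qquad2\kappa\|\hat\beta_t-B_t\|_2^2\le\tfrac13Q_t+\tfrac\phi4\|B_t-\beta_t^*\|_2^2.
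$$
Write $\mathcal E(B)=\mathrm E_B\sum_t\|B_t-\beta_t^*\|_2^2$. Combining these inequalities with (11) and the $\mathrm E_B$-expectation of (9) yields
$$
\frac5{12}\sum_tQ_t\le\frac\phi4\mathcal E(B)+\frac{\phi\rho^2}8\mathrm E_BK(B)+\frac{65}{16}\sum_t\|e_t\|_{(t)}^2+\frac{24\lambda^2}\phi.
$$
Since $Q_t\ge3\phi\|v_t\|_2^2/4$, we conclude that
$$
\sum_t\|v_t\|_2^2\le\frac45\mathcal E(B)+\frac25\rho^2\mathrm E_BK(B)+\frac{13}\phi\sum_t\|e_t\|_{(t)}^2+\rho^2.\tag{12}
$$

*Step 4: comparators off the grid.* For any comparator $B$ and $h>0$, let $\zeta$ be an independent uniform variable on $[0,1)$, and set
$$
B'_{tj}=\tilde\beta_j+h\big\lfloor(B_{tj}-\tilde\beta_j)/h+\zeta\big\rfloor.\tag{13}
$$
Then $\mathrm E[B'\mid B]=B$ and $K(B')\le K(B)$. Given $B$, each entry has variance at most $h^2/4$, and variance zero if $B_{tj}=\tilde\beta_j$. At most $K(B)$ features ever leave their initial values. With $h=\rho/\sqrt T$, the comparator $B'$ lies on the grid and
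$$
\mathcal E(B')\le\mathcal E(B)+\tfrac14\rho^2\mathrm E_BK(B).
$$
Applying (12) to $B'$ proves part (ii). ∎

### B.2 Proof of Theorem 2

If the first term of $R_q(\rho)$ is the smallest, apply Theorem 1 with $B=\beta^*$, for which $K(B)\le2sT$. Otherwise, put
$$
h=\max\big\{(\rho^2V/(sT))^{1/(2+q)},\ \rho/\sqrt T\big\}.
$$
Checking the two possible values of $h$ gives
$$
\rho^2V/h^q=R_q(\rho),\qquad T\min\{sh^2,\ h^{2-q}V\}\le R_q(\rho).\tag{14}
$$
Let $V^{(j)}$ be the contribution of feature $j$ to $V_q(\beta^*)$. Note that $\beta_t^*-\tilde\beta$ is $2s$-sparse.

*Case $q\le1$.* Let $B$ be the rounding (13) of $\beta^*$ with this $h$. It is unbiased. An increment of size $d$ changes the rounded value with probability $\min\{1,d/h\}\le(d/h)^q$, so $\mathrm E_BK(B)\le V/h^q$.

For $x=|\beta_{tj}^*-\tilde\beta_j|$, the variance of $B_{tj}$ is at most $\min\{h^2/4,hx\}\le h^{2-q}x^q$, and $x^q\le V^{(j)}$. Hence
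$$
\mathrm E_B\|B_t-\beta_t^*\|_2^2\le\min\{sh^2,\ h^{2-q}V\}.
$$
Theorem 1 and (14) give the claim.

*Case $q>1$.* Set $a_{0j}=\tilde\beta_j$. Let $a_{tj}=a_{t-1,j}$ if $|\beta_{tj}^*-a_{t-1,j}|\le h$, and let $a_{tj}=\beta_{tj}^*$ otherwise. Between successive changes of $a_{\cdot j}$, the true coefficient moves by more than $h$, so there are at most $V^{(j)}/h^q$ changes.

Put $B_{tj}=\tilde\beta_j$ if $|a_{tj}-\tilde\beta_j|\le h$, and $B_{tj}=a_{tj}$ otherwise. Then $K(B)\le V/h^q$. The error $e_t=B_t-\beta_t^*$ satisfies $|e_{tj}|\le2h$ and vanishes wherever $\beta_{tj}^*=\tilde\beta_j$. Also $|e_{tj}|^q\le V^{(j)}$, since $B_{tj}$ is a value of the path $\beta^*_{\cdot j}$. Therefore
$$
\|e_t\|_2^2\le8\min\{sh^2,\ h^{2-q}V\},\qquad\|e_t\|_{(t)}^2\le(\phi_++2\phi)\|e_t\|_2^2\le3\phi_+\|e_t\|_2^2.
$$
Theorem 1 and (14) give the factor $9+312\phi_+/\phi\le321\phi_+/\phi$. ∎

### B.3 Proof of Theorem 3

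Put $r=R_q(\rho_0)/\rho_0^2\in[2,sT]$, $m_0=\min\{T,sT/r\}$ and $m=\lceil m_0\rceil$. Then $m\le\min\{T,2m_0\}$. The second and third terms of $R_q$ imply
$$
r\le V\rho_0^{-q}m_0^{q/2}.\tag{15}
$$

Outside the support of $\tilde\beta$, choose $\lceil s/2\rceil$ disjoint groups of $M=\lfloor p/s\rfloor-1$ features. Note that $M\ge\sqrt{p/s}\ge4$. Choose also $\lfloor T/m\rfloor$ disjoint blocks of $m$ consecutive steps, and call a pair of a group and a block a *cell*. There are at least $sT/(8m_0)\ge r/8$ cells. Fix $k=\lceil r/8\rceil\le r/2$ of them.

In each of these cells, independently choose one feature uniformly at random. Set its coefficient to $\rho_0/\sqrt m$ throughout the block. All other entries of $\beta_t^*$ equal those of $\tilde\beta$. Every $\beta_t^*$ is then $s$-sparse, and (15) gives
$$
V_q(\beta^*)\le2k(\rho_0/\sqrt m)^q\le V.
$$

Fix a cell and condition on the choices in the other cells. Each of the $M$ possible laws of the data has Kullback–Leibler divergence at most $n\rho_0^2/(2\sigma^2)\le(\log M)/4$ from the law with this cell empty. By Fano's inequality, any rule misidentifies the chosen feature with probability at least
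$$
1-\frac{(\log M)/4+\log2}{\log M}\ge\frac14.
$$

Apply this to the rule that selects the pattern nearest to $\check\beta$ on the cell. Distinct patterns are at distance $\sqrt2\rho_0$, so a mistake forces squared error at least $\rho_0^2/2$ on that cell. The number of mistakes is at most $k$ and has mean at least $k/4$. It is therefore at least $k/8$ with probability at least $1/7$. On this event, the total error is at least $k\rho_0^2/16\ge R_q(\rho_0)/128$. This probability is an average over paths, so some fixed path attains at least the same probability. ∎

### B.4 Proof of Theorem 4

Rescale so that $\sigma/\sqrt n=1$, and fix an active feature. By symmetry, we may assume that its coefficient is $b\ge1$. Its estimate $x_t$ minimizes
$$
\tfrac12(x-Z_t)^2+\bar\mu_t|x|+\bar\lambda_t|x-x_{t-1}|,
$$
where the $Z_t\sim N(b,1)$ are independent and $x_0=0$.

For $u>0$, we have $x_t>u$ exactly when the right derivative of this function at $u$ is negative. Put $a_\pm=\bar\lambda_t\pm(u-b+\bar\mu_t)$. Then $F_t(u)=\mathrm P(x_t>u)$ satisfies $F_0=0$ and
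$$
F_t=\bar\Phi(a_+)(1-F_{t-1})+(1-\bar\Phi(a_-))F_{t-1}.
$$
Let $A=\bar\Phi(a_+)+\bar\Phi(a_-)$, which is at most one because $a_++a_-\ge0$. The density $f_t=-F_t'$ on $(0,\infty)$ satisfies
$$
f_t=\varphi(a_+)(1-F_{t-1})+\varphi(a_-)F_{t-1}+(1-A)f_{t-1}.
$$

Let $M=\sqrt{2\log T}$. For all $a$, we have $\varphi(a)\le(1+M)\bar\Phi(a)+1/T$. This follows from the hazard rate bound when $a\le M$, and from $\varphi(a)\le1/T$ when $a>M$. Hence
$$
f_t\le(1+M)A+1/T+(1-A)f_{t-1},
$$
and induction gives $f_t\le1+M+t/T\le2+M$.

With $\eta=1/(4(2+M))<b$, it follows that $\mathrm P(|x_t-b|\ge\eta)\ge1/2$. Among the $sT$ pairs of a step and an active feature, the expected number with error at least $\eta$ is thus at least $sT/2$. This number is at least $sT/4$ with probability at least $1/3$, and then the total error is at least $sT\eta^2/4$. ∎

### B.5 Proof of Lemma 5

For each $\mu\ge0$, the set $\mathcal M(\mu)$ of minimizers of (2) is nonempty, compact and convex. These sets are uniformly bounded, because $P$ ranges over a compact set and $\lambda>0$. Their graph is closed, since the objective is continuous in $(\mu,\beta,P)$.

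Put $F(\mu,\beta)=s\mu-\phi D(\beta)$. Then $F\le0$ on $\mathcal M(0)$. For $\mu'>\|X_t^\top y_t/n\|_\infty+\lambda$, every minimizer has $\beta=0$, so $F>0$ on $\mathcal M(\mu')$.

Consider the set of $\mu\in[0,\mu']$ for which some minimizer has $F\le0$, and the corresponding set for $F\ge0$. Both are closed and nonempty, and they cover the interval. They therefore share a point $\mu$. Since $\mathcal M(\mu)$ is convex and $F$ is continuous, $F$ vanishes at some point of $\mathcal M(\mu)$. ∎

### B.6 Proof of Lemma 6

Let $S=\operatorname{supp}(\beta_t^*)$, $A=v^\top\Sigma_tv$, $a=\|v\|_2$ and $d=D(\beta)/\sqrt s$. Since $\langle z,v\rangle\ge\|\beta_{S^c}\|_1-\|v_S\|_1\ge\sqrt s(d-a)$, we have
$$
Q\ge A+\phi(d^2-da).
$$
Let $J$ attain the minimum defining $D(\beta)$. Splitting $v$ over $S\cup J$ and its complement gives $\|v\|_1\le\sqrt s(\sqrt2a+d)$.

If $d\le2a$, then $\|v\|_1\le4\sqrt s\,a$, so $A\ge\phi a^2$. The inequalities $da\le(a^2+d^2)/2$ and $da\le d^2+a^2/4$ then give
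$$
A+\phi d^2\le2Q,\qquad\phi a^2\le\tfrac43Q.\tag{16}
$$
If $d>2a$, then $Q\ge A+\phi d^2/2\ge2\phi a^2$, so (16) holds again.

The first two claims follow from (16). The third follows from $\|v\|_1^2\le3s(a^2+d^2)$. For the last, the Cauchy–Schwarz inequality gives
$$
|\langle g,u\rangle|\le\sqrt A\sqrt{u^\top\Sigma_tu}+\frac{\phi d}{\sqrt s}\|u\|_1\le\sqrt{A+\phi d^2}\,\|u\|_{(t)}.\qquad∎
$$

### B.7 Proof of Lemma 7

We first show that $\mathrm EF(\varepsilon)\le\mathrm EF(\pi\sigma G)$ for every convex $F\ge0$. Comparisons of this type are standard, and we verify the constant. By independence and scaling, it suffices to treat one coordinate with $\sigma=1$.

The functions $e^{-x^2/2}$ and $\bar\Phi(x/\pi)$ both integrate to $\sqrt{\pi/2}$ over $[0,\infty)$. The logarithm of their ratio is positive at zero and has second derivative at most $-1+\pi^{-2}$. Their difference therefore changes sign once, from positive to negative. For $u\ge0$, it follows that
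$$
\mathrm E(\varepsilon-u)_+\le\int_u^\infty e^{-x^2/2}\,dx\le\int_u^\infty\bar\Phi(x/\pi)\,dx=\mathrm E(\pi G-u)_+.
$$
The same holds for $-\varepsilon$. Since $\mathrm E\varepsilon=0$, we obtain $\mathrm E(\varepsilon-u)_+\le\mathrm E(\pi G-u)_+$ for all real $u$. Together with equality of the means, this characterizes the convex order.

Next we use the dual form [4] of Talagrand's transportation inequality [12]. For every bounded continuous $f:\mathbb R^n\to\mathbb R$, it states that
$$
\mathrm E\exp\Big(\inf_{g}\big\{f(g)+\tfrac12\|G-g\|_2^2\big\}\Big)\le\exp(\mathrm Ef(G)).
$$
By truncation and monotone convergence, it extends to continuous $f$ that are bounded below.

Put $\gamma=1/(16\nu^2)$ and $a_u=\gamma\pi\sigma Xu/n$. Take $f(g)=\sup_u\{\langle g,a_u\rangle-\gamma c(u)\}$, which is finite, convex and bounded below by $-\gamma c(0)$. Since $\|a_u\|_2^2/2=\gamma\|Xu\|_2^2/(32n)$,
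$$
\inf_g\big\{f(g)+\tfrac12\|G-g\|_2^2\big\}\ge\sup_u\big\{\langle G,a_u\rangle-\tfrac12\|a_u\|_2^2-\gamma c(u)\big\}=\gamma N(\pi\sigma G).
$$
Finally, $e^{\gamma N}$ is convex and $\mathrm Ef(G)=\gamma H$. Hence $\mathrm Ee^{\gamma N(\varepsilon)}\le\mathrm Ee^{\gamma N(\pi\sigma G)}\le e^{\gamma H}$. ∎
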